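\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
 \newtheorem{theorem}{Theorem}[section]
 \newtheorem{lemma}{Lemma}[section]
 \newtheorem{conjecture}{Conjecture}[section]

\theoremstyle{definition}
 \newtheorem{remark}{Remark}[section]

\newcommand{\mbbR}{\mathbb{R}}

\title[From Samuels' conjecture to Feige's]{A short proof that Samuels' conjecture implies Feige's conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Z$ be a weighted average of finitely many independent non-negative random variables of mean $1$, let $M$ be the largest weight, and let $\delta > 0$.
Paulin showed that the lower bound for $P(Z < 1+\delta)$ conjectured by Samuels implies Feige's conjectured bound $\min(\frac{\delta}{\delta+M}, \frac{1}{e})$.
We prove this implication in a few lines, for all weights and all $\delta > 0$, using only an integral formula for the logarithm and the convexity of $1/x$.
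\end{abstract}

\maketitle

\section{Introduction}

Fix weights $\mu_1 \ge \dotsb \ge \mu_n > 0$ with sum $1$, and write $M = \mu_1$ for the largest one.
Consider $Z = \mu_1 X_1 + \dotsb + \mu_n X_n$, where the random variables $X_j$ are independent and non-negative, and each has mean $1$.
We are interested in the probability that $Z$ stays below a threshold $T = 1 + \delta$, where $\delta > 0$.

The following bound was proposed by Feige \cite{Feige}, who established it with $\frac{1}{e}$ lowered to $\frac{1}{13}$.
\begin{conjecture} \label{Conj:Feige}
\[
P(Z < T) \ge \min\left(\frac{\delta}{\delta + M}, \frac{1}{e}\right).
\]
\end{conjecture}
Both terms are needed.
If $X_1$ takes the values $0$ and $1 + \frac{\delta}{M}$, and the other variables are constant, then the probability is $\frac{\delta}{\delta+M}$.
If $\delta$ and all the weights equal $\frac{1}{n}$, and each $X_j$ takes the values $0$ and $n+1$, then it is $(\frac{n}{n+1})^n$, which tends to $\frac{1}{e}$.

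An older conjecture, due to Samuels \cite{Samuels}, takes every weight into account.
\begin{conjecture} \label{Conj:Samuels}
\[
P(Z < T) \ge \min_{1 \le i \le n} \prod_{j=1}^i \left(1 - \frac{\mu_j}{T - \sum_{k=i+1}^n \mu_k}\right).
\]
\end{conjecture}
The $i$th product is the value of $P(Z<T)$ when $X_j$ is constant for $j > i$, and $\mu_j X_j$ takes the values $0$ and $T - \sum_{k=i+1}^n \mu_k$ for $j \le i$.

Both conjectures were settled in 2026.
Fu, Han, Wang, Yan, Zhang and Zhou \cite{Fu} obtained Conjecture \ref{Conj:Feige} for $\delta \ge M$; see also Nie and Wei \cite{NieWei}.
Ling \cite{Ling} then proved Conjecture \ref{Conj:Samuels}, and Han and Nie \cite{HanNie} refined it.
Ling records Feige's bound for every $\delta > 0$ as a corollary, without writing out the deduction.
Milojevi\'c and Sudakov \cite{MS} give a direct proof for equal weights and $\delta \ge M$, which ends with two applications of Bernoulli's inequality.
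For smaller $\delta$ they state the required one-variable estimate without proof.

In this note we give a short proof of the deduction in full, which is a theorem of Paulin \cite{Paulin}.
\begin{theorem} \label{Thm:main}
If Conjecture \ref{Conj:Samuels} holds, then so does Conjecture \ref{Conj:Feige}.
\end{theorem}

Paulin's argument is the closest to ours.
The reduction to the largest weight is his, and so, up to sign and scaling, are the function $F$ below and the fact that it is convex.
He proves four lemmas: one for the reduction, one for the convexity (by two rounds of explicit differentiation), and two to estimate the value $F(1)$.
We make two changes.
We write $F$ as an integral, which makes the reduction and the convexity immediate.
We also use the convexity all the way down to $0$, where $F$ equals $1$, so that $F(1)$ never has to be estimated.
No case distinction on $\delta$ remains.
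A related endpoint argument, for a different function, appears in \cite[Section 3]{HanNie}.
The proof below uses none of these results.

\section{Proof of the theorem}

Define
\[
F \colon \left[0, \tfrac{1}{M}\right] \to \mbbR, \quad s \mapsto \int_0^1 \frac{dt}{1 + s(\delta - tM)}.
\]
This function is convex, as we check in Lemma \ref{Lemma:convex} below.
Its values at the endpoints are
\[
F(0) = 1, \qquad F\left(\tfrac{1}{M}\right) = \int_0^1 \frac{M \, dt}{M + \delta - tM} = \log \frac{\delta+M}{\delta}.
\]

Let $Q$ be the $i$th product in Conjecture \ref{Conj:Samuels}, for any $i$, and put $\sigma = \mu_1 + \dotsb + \mu_i$.
Then $\sigma \ge M$ and $T - \sum_{k=i+1}^n \mu_k = \sigma + \delta$.
Since $\mu_j \le M$ for every $j$,
\[
-\log Q = \sum_{j=1}^i \int_0^1 \frac{\mu_j \, dt}{\sigma + \delta - t\mu_j}
\le \int_0^1 \frac{\sigma \, dt}{\sigma + \delta - tM} = F\left(\tfrac{1}{\sigma}\right),
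\]
all the denominators being at least $\delta$.
The point $\frac{1}{\sigma}$ lies in $[0, \frac{1}{M}]$, and a convex function on a closed interval is largest at an endpoint.
Hence
\[
-\log Q \le \max\left(\log \frac{\delta+M}{\delta}, 1\right),
\quad \textrm{that is,} \quad
Q \ge \min\left(\frac{\delta}{\delta+M}, \frac{1}{e}\right).
\]
By Conjecture \ref{Conj:Samuels}, $P(Z<T)$ is at least the smallest of these products, and Conjecture \ref{Conj:Feige} follows. \qed

\section{A lemma related to the function $F$}

It remains to check the one property of $F$ that we used.
\begin{lemma} \label{Lemma:convex}
The function $F$ is well defined and convex on $[0, \frac{1}{M}]$.
\end{lemma}
\begin{proof}
For each $t \in [0,1]$, the denominator $1 + s(\delta - tM)$ is affine in $s$.
It equals $1$ at $s = 0$ and is at least $\frac{\delta}{M}$ at $s = \frac{1}{M}$, so it is positive in between.
Its reciprocal is therefore convex in $s$, and integrating over $t$ preserves convexity.
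\end{proof}

\begin{remark}
As $\sigma \le 1$, we could also use the convexity on the smaller interval $[1, \frac{1}{M}]$.
Since $F(1) = -\frac{1}{M} \log(1 - \frac{M}{1+\delta})$, this shows that Conjecture \ref{Conj:Samuels} implies
\[
P(Z < T) \ge \min\left(\frac{\delta}{\delta+M}, \left(1 - \frac{M}{1+\delta}\right)^{\frac{1}{M}}\right).
\]
This bound occurs as an intermediate step in \cite{Paulin}.
For equal weights it is, after rescaling, the sharp bound for fixed $n$ stated in \cite[Corollary 1.3]{Ling}.
\end{remark}

\begin{thebibliography}{9}

\bibitem{Feige}
U.~Feige, \emph{On sums of independent random variables with unbounded variance and estimating the average degree in a graph}, SIAM J. Comput. \textbf{35} (2006), no.~4, 964--984.

\bibitem{Fu}
W.~Fu, Y.~Han, G.~Wang, J.~Yan, P.~Zhang and Z.~Zhou, \emph{Sharp small-deviation inequalities for sums of independent nonnegative random variables}, arXiv:2607.23980 (2026).

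\bibitem{HanNie}
Y.~Han and Z.~Nie, \emph{A sharp refinement of Samuels' inequality via cap moves}, arXiv:2608.22816 (2026).

\bibitem{Ling}
Z.~Ling, \emph{On Samuels' conjecture}, arXiv:2608.18392 (2026).

\bibitem{MS}
A.~Milojevi\'c and B.~Sudakov, \emph{Perfect matchings in hypergraphs and Feige's inequality}, arXiv:2610.10380 (2026).

\bibitem{NieWei}
Z.~Nie and J.~Wei, \emph{On Feige's conjecture}, arXiv:2607.24528 (2026).

\bibitem{Paulin}
R.~Paulin, \emph{On some conjectures of Samuels and Feige}, arXiv:1703.05152 (2017).

\bibitem{Samuels}
S.~M.~Samuels, \emph{On a Chebyshev-type inequality for sums of independent random variables}, Ann. Math. Statist. \textbf{37} (1966), no.~1, 248--259.

\end{thebibliography}

\end{document}
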